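\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sa}{\sigma_{\mathrm{abs}}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sv}{\mathsf{v}}

\title{Stability of randomly ordered multi-population traffic flows with finite-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ring-road is shared by finitely many populations of drivers, placed in an independent random order. Each driver reacts to a bounded number of vehicles ahead and behind, so the spectrum of the linearized flow depends on the order. For arbitrary coefficients, we determine the almost sure upper limit of the growth rate of this flow as the number of cars increases. For almost all coefficients it is also a limit in probability. It is the larger of two numbers. One is given by Lyapunov exponents and depends on the penetration rates. The other is the supremum of the absolute growth rates of all periodic patterns of vehicles, and depends only on which populations are present. When each driver gives more weight to their own headway than to all the others together, this yields a criterion for local stability that is sharp up to borderline cases. Explicit examples show that two stable populations can be unstable when mixed in any proportion, and that two unstable populations can have a stable mixture.
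\end{abstract}

\section{Introduction}

A line of cars can break into stop-and-go waves without any bottleneck. Ring-road experiments have shown this \cite{Sugiyama}, and have also shown that one well-controlled vehicle can damp the waves \cite{Stern}. The usual explanation is an instability of the equilibrium flow \cite{Cui}. Since real roads carry many kinds of drivers, one wants to know which mixtures are stable.

Hayat, Piccoli and Xiang \cite{HPX} answered this for drivers who react only to the vehicle directly ahead. The characteristic equation is then a product with one factor per car, and the order of the cars plays no role. Stable populations remain stable when mixed. When a stable and an unstable population coexist, a critical penetration rate separates the two regimes. Related results for a single leader can be found in \cite{MasonWoods} and in the recent works \cite{BT,KT}.

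Collaborative driving, however, uses information on several vehicles, and human drivers also look beyond their leader. Identical drivers of this kind can be treated by Fourier analysis \cite{Lenz,Nakayama}. For mixtures, prescribed arrangements of connected vehicles have been analyzed (see for instance \cite{MO}), but we know of no exact criterion for a random order. The product formula is lost, and one must locate the rightmost eigenvalue of a large non-normal random matrix. The questions of \cite{HPX} therefore arise again:
\begin{itemize}
\item Which mixtures are stable on a long road?
\item Can an instability come from the mixing itself?
\item When is a sufficiently small minority harmless?
\end{itemize}

We answer these questions for interactions of any finite range and an independent random order, up to borderline cases. Two mechanisms of instability appear, and we prove that together they determine the growth rate. In the first, a wave is amplified on average as it travels around the ring. This is the mechanism of \cite{HPX}, and it is now measured by Lyapunov exponents. In the second, some periodic pattern of vehicles is absolutely unstable: a perturbation grows at the car where it started. We prove that \emph{one such pattern, however unlikely, makes long random rings unstable with probability tending to one}, as long as every population is present. The result on the growth rate needs no sign, invertibility or irreducibility assumption. To deduce local stability, we also assume that each driver's own headway dominates the others.

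The closest mathematical work concerns non-Hermitian random band matrices. The spectrum is understood for bidiagonal matrices \cite{TCE}, and for tridiagonal matrices that can be symmetrized up to their corner entries \cite{GK1}. Thouless formulas give the limiting density of eigenvalues for general tridiagonal matrices with Dirichlet conditions \cite{GK2}, and have been derived for any range in the physics literature \cite{SunHu}. A density does not decide stability, since one eigenvalue is enough to destroy it. The notion of absolute instability is classical for homogeneous media \cite{Briggs,SS}. A relation between individual words and Lyapunov exponents, similar in spirit to ours, is proved in \cite{DD} for holomorphic families of M\"obius groups.

Section \ref{sec:model} describes the model and Section \ref{sec:main} contains the statements. Section \ref{sec:analysis} studies the eigenvalues. The instability created by a pattern is proved in Section \ref{sec:pattern}, and the general criterion in Section \ref{sec:multi}. Section \ref{sec:two} is devoted to two populations.

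\section{General traffic model on a ring-road}\label{sec:model}

There are $m$ populations. An ordering of $n$ cars is a word $w=w_1\dots w_n$ in the letters $1,\dots,m$, extended periodically, and we write $|w|=n$. Car $j$ follows car $j+1$ with headway $h_j$ and velocity $v_j$. It sees $r\ge1$ vehicles ahead and $s\ge0$ vehicles behind, and we set $d=r+s$. Its law may depend on the populations $e_j=(w_{j-s},\dots,w_{j+r})$ of all these vehicles. This allows, for instance, connected cars that communicate only with each other. The dynamics are
\begin{equation}\label{model}
\begin{cases}
\dot h_j=v_{j+1}-v_j,\\
\dot v_j=f^{e_j}(h_{j-s},\dots,h_{j+r-1},v_{j-s},\dots,v_{j+r}),
\end{cases}
\qquad j\in\mathbb{Z}/n\mathbb{Z},
\end{equation}
with $f^e$ of class $C^2$. We fix a velocity $\bar v$ and headways $\bar h^1,\dots,\bar h^m$, and assume that $(h_j,v_j)=(\bar h^{w_j},\bar v)$ is an equilibrium for every ordering. As in \cite{HPX}, the road has length $\sum_j\bar h^{w_j}$. The linearized system is
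\begin{equation}\label{lin}
\dot y_j=u_{j+1}-u_j,\qquad
\dot u_j=\sum_{k=-s}^{r-1}\alpha^{e_j}_k\,y_{j+k}+\sum_{k=-s}^{r}\beta^{e_j}_k\,u_{j+k}.
\end{equation}
The real coefficients $\alpha^e_k,\beta^e_k$ are arbitrary unless stated otherwise. Three cases should be kept in mind.
\begin{itemize}
\item \emph{Ordinary drivers.} Only $\alpha_0>0$ and $-\beta_0>\beta_1\ge0$ appear, and they depend only on the driver's own population. The discriminant of the population is $\Delta=\beta_0^2-\beta_1^2-2\alpha_0$.
\item \emph{Forward-looking drivers.} Here $s=0$ and $r$ is arbitrary.
\item \emph{Bidirectional drivers.} Here $s\ge1$, so information can return to a car without going around the ring.
\end{itemize}

Let $D_w(\lambda)$ be the characteristic polynomial of \eqref{lin} on $\C^{2n}$. The \emph{growth rate} of the ring is
\[
\Lambda(w)=\max\{\re\lambda: D_w(\lambda)=0\}.
\]
The matrix of \eqref{lin} maps $\C^{2n}$ into the hyperplane $\sum_j y_j=0$ of admissible perturbations. Hence $\Lambda(w)\ge0$, and the characteristic polynomial on this hyperplane is $D_w(\lambda)/\lambda$. We call the ring \emph{stable} if all roots of $D_w(\lambda)/\lambda$ have negative real part, and \emph{unstable} if $\Lambda(w)>0$. The equilibrium of \eqref{model} is then locally exponentially stable, respectively unstable. No uniformity in $n$ is claimed for the basin of attraction.

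Let $p=(p_1,\dots,p_m)$ be the penetration rates, and let $W_n$ consist of the first $n$ letters of an independent sequence with law $p$. A sequence of words $w$ with $|w|\to\infty$ is \emph{typical} if the cyclic frequency in $w$ of each word $\sx$ tends to $p(\sx)=\prod_i p_{\sx_i}$. The sequence $(W_n)$ is almost surely typical.

\section{Main results}\label{sec:main}

For two populations we write $\tau=p_1$. The known result is the following.

\begin{thm}[\cite{HPX}]
Consider two ordinary populations with $\beta_1>0$. If $\Delta^1,\Delta^2\ge0$, every ring is stable. If $\Delta^1>0>\Delta^2$, there is $\tau_0\in(0,1)$ such that rings with a proportion $\tau>\tau_0$ of population 1 are stable, and long rings with a fixed proportion $\tau<\tau_0$ are unstable.
\end{thm}

Two quantities are needed in the general case. Let $M_w$ be the operator \eqref{lin} on the infinite road $j\in\mathbb Z$, occupied by the pattern $w$ repeated periodically. Let $(M_w^k)_{jj}$ be the $2\times2$ diagonal blocks of its powers. For large $\re\lambda$, set
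\begin{equation}\label{phi}
\phi_w(\lambda)=2\log\lambda-\sum_{k\ge1}\frac{1}{k\lambda^k}\,\frac1{|w|}\sum_{j=1}^{|w|}\tr (M_w^k)_{jj}.
\end{equation}
Then $\phi_w'$ is the Laplace transform of $|w|^{-1}\sum_j\tr(e^{tM_w})_{jj}$, the mean response of a car to its own perturbation. We write $U_\sigma=\{\re\lambda>\sigma\}$.

\begin{defn}
The \emph{absolute growth rate} $\sigma(w)$ is the infimum of the $\sigma$ such that $\phi_w$ extends holomorphically to $U_\sigma$. We set $\sa=\sup_w\sigma(w)$.
\end{defn}

The function $e^{|w|\phi_w}$ is algebraic, and the singularities of $\phi_w$ are its zeros and branch points. The number $\sa$ does not depend on $p$.

\begin{thm}\label{th:pattern}
Assume that all $p_a>0$. For every $\sigma<\sa$,
\[
\PP\big(\Lambda(W_n)>\sigma\big)\to1\quad\text{as }n\to\infty.
\]
\end{thm}

In Lemma \ref{lem:transfer} we construct explicit transfer matrices $T_1(\lambda),\dots,T_m(\lambda)$, polynomial in $\lambda$. Put $T_w=T_{w_1}\cdots T_{w_n}$. Their two top Lyapunov exponents are given by
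\[
\gamma_1=\lim_n\frac1n\E\log\|T_{W_n}\|,\qquad \gamma_1+\gamma_2=\lim_n\frac1n\E\log\|{\wedge^2}T_{W_n}\|.
\]
We will see that $\phi=\lim_n\E\,\phi_{W_n}$ exists on $U_{\sa}$. On this half-plane we define the \emph{gain} $\Gamma$, and then the number $\sigma_*$, by
\begin{equation}\label{Gamma}
\Gamma=\gamma_1+\gamma_2-2\re\phi,\qquad
\sigma_*=\inf\{\sigma\ge\sa:\ \Gamma<0\text{ on }U_\sigma\}.
\end{equation}

\begin{thm}\label{th:rate}
Assume that all $p_a>0$. Then
\[
\limsup_{n\to\infty}\Lambda(W_n)=\sigma_*\quad\text{almost surely.}
\]
Moreover, $\Lambda(W_n)\to\sigma_*$ in probability if $\sigma_*=\max(\sa,0)$, or if
\begin{equation}\label{ND}
\gamma_1>\gamma_2\quad\text{almost everywhere in }U_{\max(\sa,0)}.
\end{equation}
Condition \eqref{ND} always holds when $r=1$ and $s\le1$. For any given $r,s,p$, it holds for Lebesgue-almost all coefficients, whether these depend on all of $e_j$ or only on $w_j$.
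\end{thm}

We do not know whether convergence in probability can fail for the remaining null set of coefficients.

The equality $\sigma_*=0$ does not yet give stability, because of the long waves, whose eigenvalues are close to $0$. To control them we use the condition
\begin{equation}\label{dom}
\alpha_0^e>\sum_{k\ne0}|\alpha_k^e|\quad\text{for all }e.
\end{equation}

\begin{thm}\label{th:crit}
\begin{itemize}
\item[(1)] Assume \eqref{dom}, $\sa<0$, and $\Gamma(i\omega)\le-c\min(\omega^2,1)$ for some $c>0$ and all $\omega\in\R$. Some $p_a$ may vanish. Then in every typical sequence all sufficiently long rings are stable. Moreover, for all penetration rates close enough to $p$, almost surely $W_n$ is stable for all large $n$.
\item[(2)] If all $p_a>0$ and $\sa>0$, then $W_n$ is unstable with probability tending to one.
\item[(3)] If all $p_a>0$, $\sa<0$ and $\Gamma(i\omega)>0$ for some $\omega$, then almost surely $W_n$ is unstable for infinitely many $n$. Under \eqref{ND} it is unstable with probability tending to one.
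\end{itemize}
\end{thm}

For ordinary drivers $\sa<0$ and
\[
\Gamma(\lambda)=\sum_a p_a\log\left|\frac{\alpha_0^a+\beta_1^a\lambda}{\lambda^2-\beta_0^a\lambda+\alpha_0^a}\right|,
\]
which is the function that defines $\tau_0$ in \cite{HPX}. In general, the sign of $\sa$ decides whether a small minority is harmless.

\begin{cor}\label{cor}
Let population 1 be ordinary with $\Delta>0$, and let population 2 be any population satisfying \eqref{dom}. If $\sa<0$, there is $\tau_0<1$ such that, for $\tau>\tau_0$, almost surely $W_n$ is stable for all large $n$. If $\sa>0$, then for every $\tau\in(0,1)$ it is unstable with probability tending to one.
\end{cor}

The last result lists behaviors that cannot occur with ordinary drivers. In it, a mixture is called stable or unstable if $W_n$ is so with probability tending to one.

\begin{thm}\label{th:ex}
There are pairs of populations satisfying \eqref{dom}, with laws depending only on the driver's own population, having each of the following properties.
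\begin{itemize}
\item[(1)] $(r=s=1)$ Each population alone is stable on every ring, and the first is ordinary. The mixture is unstable for every $\tau\in(0,1)$.
\item[(2)] $(r=2,\ s=0)$ The mixture is unstable for $\tau\in(\frac14,\frac34)$ and stable for $\tau\in[0,\frac14)\cup(\frac34,1]$.
\item[(3)] $(r=2,\ s=0)$ The mixture is stable for $\tau\in(\frac14,\frac34)$ and unstable for $\tau\in[0,\frac14)\cup(\frac34,1]$.
\end{itemize}
\end{thm}

\section{Analysis of the system}\label{sec:analysis}

In this section some $p_a$ may vanish. We use standard facts on subharmonic functions \cite{Ransford}, and the following form of Vitali's theorem.
\begin{itemize}
\item[(V)] Holomorphic functions on a half-plane that are bounded at one point, and whose real parts are locally uniformly bounded above, form a locally bounded family. A locally bounded sequence that converges on a nonempty open subset converges locally uniformly on the half-plane.
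\end{itemize}

\subsection{On the characterization of eigenvalues}

For $|w|=n$ and $z\ne0$, let $M_w(z)$ be the restriction of $M_w$ to sequences with $(y,u)_{j+n}=z(y,u)_j$. Put $D_w(\lambda,z)=\det(\lambda-M_w(z))$, so that $D_w(\lambda)=D_w(\lambda,1)$. Write \eqref{lin} as $\dot y=(S-1)u$, $\dot u=Ay+Bu$, where $S$ is the shift. By the block determinant formula, $D_w(\lambda,z)$ is the determinant of
\begin{equation}\label{L}
\mathcal L=\lambda^2-\lambda B-A(S-1),\qquad (\mathcal Lx)_j=\sum_{k=-s}^r c_k^{e_j}x_{j+k},
\end{equation}
on sequences with $x_{j+n}=zx_j$. Here
\[
c_k^e(\lambda)=\lambda^2\delta_{k0}-\lambda\beta_k^e+\alpha_k^e-\alpha^e_{k-1},\qquad \alpha^e_{-s-1}=\alpha^e_r=0.
\]
The next lemma is a form of the classical duality between band matrices and transfer matrices (see \cite{Molinari}), arranged so that coefficients may vanish.

\begin{lem}\label{lem:transfer}
There are $N\times N$ matrices $T_a(\lambda)$, polynomial in $\lambda$, and a diagonal matrix $J$ with entries $\pm1$ that commutes with them, such that for all $w$ and $\lambda$:
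\begin{itemize}
\item[(i)] $D_w(\lambda)=\tr(JT_w(\lambda))$;
\item[(ii)] one can write $(-z)^sD_w(\lambda,z)=\prod_{i=1}^d(\xi_i-\eta_iz)$, and the eigenvalues of $T_w(\lambda)$ are the $2^d$ numbers $\prod_{i\notin I}\xi_i\prod_{i\in I}\eta_i$, $I\subset\{1,\dots,d\}$, together with $N-2^d$ zeros.
\end{itemize}
\end{lem}

\begin{proof}
Substituting $z=t^n$ and $x_j=t^j\tilde x_j$ in \eqref{L} shows that $(-z)^sD_w$ is a polynomial in $z$ of degree at most $d$, with constant term $\prod_j(-1)^sc_{-s}^{e_j}$.

If $c^e_{-s}\ne0$, let $C^e$ be the companion matrix that sends $(x_{1-s},\dots,x_r)$ to $(x_{-s},\dots,x_{r-1})$ when $\sum_kc_k^ex_k=0$. Set
\[
\hat T^e=(-1)^sc^e_{-s}\bigoplus_{q=0}^d\wedge^qC^e,\qquad J=(-1)^{q+s}\ \text{ on }\wedge^q\C^d .
\]
Only the first row of $C^e$ is not constant. The entries of $\hat T^e$ are therefore linear in the $c_k^e$, which defines $\hat T^e$ also when $c^e_{-s}=0$.

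Treat the $n(d+1)$ numbers $c_k^{e_j}$ as independent variables. For generic values, $z^sD_w$ has $d$ distinct nonzero roots, as one sees with constant coefficients. These are the $z$ for which $\mathcal Lx=0$ has a nonzero solution with $x_{j+n}=zx_j$. Hence
\[
(-z)^sD_w(\lambda,z)=\Big(\prod_j(-1)^sc_{-s}^{e_j}\Big)\det(I-zC^{e_1}\cdots C^{e_n}).
\]
This gives (i) and (ii) for $\hat T^{e_1}\cdots\hat T^{e_n}$ and generic values. Both pass to the limit. For (ii), normalize the factors so that $\max(|\xi_i|,|\eta_i|)$ does not depend on $i$, and extract a subsequence. The list of products does not depend on the factorization.

If the laws depend only on $w_j$, take $T_a=\hat T^a$. In general, let $T_a$ be a block matrix indexed by the words of length $d$. Its block $(\sx,\sx')$ is $\hat T^{\sx a}$ if $\sx'$ consists of the last $d$ letters of $\sx a$, and is zero otherwise. Repeat $J$ along the diagonal. The map sending $\sx$ to the last $d$ letters of $\sx w$ has a constant $d$-th iterate. So $T_w$ is block triangular after reordering, and all its diagonal blocks vanish except one, which is a cyclic permutation of $\hat T^{e_1}\cdots\hat T^{e_n}$.
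\end{proof}

Let $\nu_i=\nu_i(w,\lambda)$ be the eigenvalues of $T_w(\lambda)$, by decreasing modulus. The lemma gives
\begin{equation}\label{sum}
D_w(\lambda)=\sum_{i=1}^N\pm\nu_i,
\end{equation}
and, when $\nu_1\ne0$,
\begin{equation}\label{root}
D_w(\lambda,z)=0\ \Longrightarrow\ \min(|z|,|z|^{-1})\le|\nu_2/\nu_1|.
\end{equation}

\subsection{Large values of $\lambda$}

Choose $R$ so that every $M_w$ has norm at most $R/2$ for each weighted norm $\sup_je^{-gj}|(y_j,u_j)|$ with $|g|\le1$. Let $\mathcal R=\{|\lambda|\ge R,\ \re\lambda\ge0\}$.

\begin{lem}\label{lem:large}
There is $C$ such that, on $\mathcal R$ and for all words $w,\sx,\sy$:
\begin{itemize}
\item[(i)] $|\phi_w-2\log\lambda|\le C$, and $\big|\log D_w-|w|\phi_w\big|\le C$ for a holomorphic branch of $\log D_w$;
\item[(ii)] $\phi_{\sx^k}=\phi_\sx$ and $\big|\,|\sx\sy|\phi_{\sx\sy}-|\sx|\phi_\sx-|\sy|\phi_\sy\big|\le C$;
\item[(iii)] $\nu_1=e^{|w|\phi_w}$ and $|\nu_2|\le e^{-|w|}|\nu_1|$.
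\end{itemize}
\end{lem}

\begin{proof}
Let $n=|w|$. For $e^{-n}\le|z|\le e^n$, the determinant $D_w(\lambda,z)$ is nonzero and has the logarithm
\begin{equation}\label{series}
2n\log\lambda-\sum_{k\ge1}\frac{\tr M_w(z)^k}{k\lambda^k},\qquad
\tr M_w(z)^k=\sum_{j=1}^n\sum_{l\in\mathbb Z}z^l\tr(M_w^k)_{j,j+ln}.
\end{equation}
Its mean over $|z|=1$ is $n\phi_w$. Terms with $l\ne0$ occur only if $kd\ge n$. At $z=1$ the difference from $n\phi_w$ is thus at most $4n\sum_{k\ge n/d}2^{-k}$, and (i) follows.

The number $\tr(M_w^k)_{jj}$ is bounded by $2(R/2)^k$ and depends only on the letters within distance $(k+1)d$ of $j$. Concatenation therefore changes $O(k)$ of these numbers, which gives (ii).

By \eqref{series}, $D_w(\lambda,\cdot)$ has winding number zero on the unit circle. Hence
\[
D_w(\lambda,z)=\nu\prod_{i\le s}(1-\zeta_i/z)\prod_{s<i\le d}(1-\zeta_iz),\qquad|\zeta_i|<e^{-n}.
\]
Averaging the logarithm gives $\nu=e^{n\phi_w}$, and (iii) follows from Lemma \ref{lem:transfer}.
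\end{proof}

By analytic continuation, $e^{|w|\phi_w}$ is an eigenvalue of $T_w$ on all of $U_{\sa}$. Thus
\begin{equation}\label{lower}
\re\phi_w\le\frac1{|w|}\log|\nu_1|\le\max_a\log\|T_a\|\qquad\text{on }U_{\sa}.
\end{equation}
Along a typical sequence, each coefficient in \eqref{phi} has a limit depending only on $p$. By (V), $\phi_w$ then converges locally uniformly on $U_{\sa}$. The limit is the holomorphic function $\phi$ of \eqref{Gamma}.

\begin{rmk}[Cases where $\sa<0$]\label{rmk}
If $s=0$, then $e^{|w|\phi_w}=\prod_jc_0^{e_j}$. So $\sa<0$ exactly when $\alpha^e_0>0>\beta^e_0$ for all $e$. For $s\ge1$, it suffices that $|c_0^e|>\sum_{k\ne0}t^k|c_k^e|$ on $\re\lambda\ge0$, for some $t>0$ and all $e$. Indeed, this inequality persists on some $U_{-\varepsilon}$. There $D_w(\lambda,z)\ne0$ for $|z|=t^n$, and the mean of $\frac1n\log D_w$ over this circle continues $\phi_w$.
\end{rmk}

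\subsection{Lyapunov exponents}

By the Furstenberg--Kesten theorem \cite{FK}, $\frac1n\log\|{\wedge^q}T_{W_n}(\lambda)\|$ converges almost surely to the infimum of its expectations, for each $q$ and $\lambda$. Part (i) below is the argument of \cite{CS}. For invertible matrices, part (iii) is contained in \cite{AS}.

\begin{lem}\label{lem:lyap}
\begin{itemize}
\item[(i)] $\Gamma$ is subharmonic on $U_{\sa}$, or identically $-\infty$.
\item[(ii)] Along a typical sequence, if $\lambda_w\to\lambda\in U_{\sa}$, then
\[
\limsup\frac1{|w|}\log\left|\frac{\nu_2(w,\lambda_w)}{\nu_1(w,\lambda_w)}\right|\le\Gamma(\lambda).
\]
In particular, if $\Gamma(\lambda)<0$, then $D_w(\lambda_w)\ne0$ for long $w$.
\item[(iii)] For $\lambda\in U_{\sa}$ and $i=1,2$, $\frac1n\log|\nu_i(W_n,\lambda)|\to\gamma_i(\lambda)$ in probability. In particular, $\Gamma=\gamma_2-\gamma_1\le-1$ on $\mathcal R\cap U_{\sa}$.
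\end{itemize}
\end{lem}

\begin{proof}
(i) The function $\gamma_1+\gamma_2$ is the decreasing limit of $2^{-k}\E\log\|{\wedge^2}T_{W_{2^k}}\|$, and $\re\phi$ is harmonic.

(ii) Cut $w$ into blocks of length $\ell$ in each of the $\ell$ possible ways, and average. For every $b>0$, submultiplicativity and continuity in $\lambda$ give
\[
\limsup\frac1{|w|}\log\|{\wedge^2}T_w(\lambda_w)\|\le\frac1\ell\,\E\max\big(\log\|{\wedge^2}T_{W_\ell}(\lambda)\|,-b\big).
\]
Let $b\to\infty$ and then $\ell\to\infty$. Since $|\nu_2/\nu_1|\le\|{\wedge^2}T_w\|/|\nu_1|^2$, the inequality follows from \eqref{lower}. The last assertion follows from \eqref{sum}.

(iii) By \eqref{lower}, $\gamma_1(\lambda)$ is finite. Only the lower bound on $|\nu_1|$ needs a proof. Let $q$ be the multiplicity of $\gamma_1$ among the Lyapunov exponents. The spectral radius of $\wedge^qT_w$ is at most $|\nu_1|^q$. Replacing $T$ by $\wedge^qT$, we may assume that the top exponent is simple.

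Write $T_{W_n}=XY$, where $X$ and $Y$ correspond to the two halves of the word. Then $YX$ has the same law as $XY$. With probability tending to one,
\[
\|X\|,\|Y\|=e^{n\gamma_1/2+o(n)},\qquad\|XY\|,\|YX\|=e^{n\gamma_1+o(n)},
\]
and $X,Y$ agree with rank one matrices $X_1,Y_1$ up to an exponentially small relative error. Rank one matrices satisfy
\[
\|X_1Y_1\|\,\|Y_1X_1\|=\|X_1\|\,\|Y_1\|\,|\tr X_1Y_1|.
\]
Hence $|\tr XY|=e^{n\gamma_1+o(n)}$, which proves the case $i=1$. The same argument applies to $\wedge^2T$ if $\gamma_2$ is finite. If $\gamma_2=-\infty$, the upper bound suffices. The last assertion follows from Lemma \ref{lem:large}(iii).
\end{proof}

\section{Instability created by a pattern}\label{sec:pattern}

A long random ring contains many repetitions of any given pattern. The difficulty is that the rest of the ring may amplify perturbations exponentially, so it cannot be treated as a small correction. We avoid estimating it. Instead we compare many rings that differ only inside one window, using two lemmas whose constants do not depend on the rest of the ring.

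\subsection{A bound for families of harmonic functions}

The first lemma is inspired by the potential-theoretic proofs of Picard's theorem \cite{Lewis,Eremenko}.

\begin{lem}\label{lem:harm}
There is an absolute constant $\varepsilon_0\in(0,1)$ with the following property. Let $\Omega$ be a bounded domain. Let $(H_k)_{k\in\mathcal S}$ be a finite family of functions harmonic near $\overline\Omega$, and let $H=\max_kH_k$. Suppose that at each point of $\Omega$, all but at most $\varepsilon_0|\mathcal S|$ indices satisfy $H-H_k\le b$. Then for every compact set $Q\subset\Omega$, every disc $V\subset\Omega$ and \emph{every} $k\in\mathcal S$,
\[
\sup_Q(H-H_k)\le C\Big(b+\sup_V(H-H_k)\Big),
\]
where $C$ depends only on $\Omega$, $Q$ and $V$.
\end{lem}

\begin{proof}
Let $\mu$ be the Riesz measure of $H$, that is, its Laplacian divided by $2\pi$. Call a disc admissible if the concentric disc eight times larger lies in $\Omega$. Let $N_0$ be a number of discs of radius $1/2$, centered in a disc of radius $4$, that suffices to cover it. Put $\varepsilon_0=1/(40N_0)$.

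Rescale an admissible disc to $B_1$, where $B_t=\{|\lambda|<t\}$, and write $\langle\cdot\rangle_t$ for the mean over $\partial B_t$. Let $\tilde H$ be harmonic in $B_4$ with boundary values $H$. Then $G=\tilde H-H\ge0$ is the Green potential of $\mu$ in $B_4$, so $\langle G\rangle_1\le\mu(B_4)\log4$. Choose $\lambda_1\in\partial B_1$ with $G(\lambda_1)\le\mu(B_4)\log4$.

By Markov's inequality, at least half of the indices satisfy $H-H_k\le b$ outside a fraction $2\varepsilon_0$ of $\partial B_2$. One of them also satisfies it at $\lambda_1$. For this $k$, Harnack's inequality for the nonnegative harmonic function $\tilde H-H_k$ gives
\[
H-H_k\le\tilde H-H_k\le5\big(\mu(B_4)\log4+b\big)\quad\text{on }\partial B_2 .
\]
Since $\langle H\rangle_1\ge\langle H_k\rangle_1=\langle H_k\rangle_2$, Jensen's formula gives
\[
\mu(B_1)\log2\le\langle H\rangle_2-\langle H\rangle_1\le\langle H-H_k\rangle_2\le b+10\varepsilon_0\big(\mu(B_4)\log4+b\big).
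\]
Thus $\mu(B_1)\le20\varepsilon_0\mu(B_4)+3b$. Let $\mu^*<\infty$ be the supremum of the masses of admissible discs. The $N_0$ discs covering $B_4$ are admissible, so $\mu^*\le\mu^*/2+3b$. Hence $\mu^*\le6b$ and $\mu(B_4)\le6N_0b$.

It follows that any disc $V'\subset B_2$ contains a point where $G\le C_{V'}b$. For every $k$, Harnack's inequality now gives
\[
\sup_{B_2}(H-H_k)\le9\inf_{B_2}(\tilde H-H_k)\le9\Big(C_{V'}b+\sup_{V'}(H-H_k)\Big).
\]
We conclude by using finitely many chains of overlapping admissible discs that start in $V$ and cover $Q$.
\end{proof}

\subsection{Rings that differ in one window}

Let $\sx,\sy$ be words of equal length. Outside a finite set, the nonzero eigenvalues of $T_\sx(\lambda)$ and $T_\sy(\lambda)$ are locally holomorphic branches of algebraic functions. Let $\kappa_1,\kappa_2,\dots$ be the distinct germs obtained by dividing a nonzero eigenvalue of $T_\sx$ by one of $T_\sy$. Call the pair \emph{reduced} if no $\kappa_i/\kappa_j$ with $i\ne j$ is identically a root of unity. The pair $(\sx^q,\sy^q)$ is always reduced when $q$ is a common multiple of the orders of the roots of unity that occur.

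\begin{lem}\label{lem:rec}
Let $(\sx,\sy)$ be reduced and let $0<\varepsilon<1$. There are an integer $L$ and a finite set $E\subset\C$ with the following property. For each compact set $Q\subset\C\setminus E$ there is $C$ such that, for every word $\sv$, every multiple $K$ of $L$ and every $\lambda\in Q$, the numbers
\begin{equation}\label{Fk}
F_k=D_{\sx^{N+k}\sy^{N+K-k}\sv}(\lambda),\qquad0\le k<K,
\end{equation}
satisfy $|F_k|\ge e^{-CK}\max_l|F_l|$ for all but at most $\varepsilon K$ indices.
\end{lem}

\begin{proof}
By Lemma \ref{lem:transfer}(i) and the Jordan decomposition, $F_k=\sum_iP_i(k)\kappa_i^k$ with polynomials $P_i$ of degree less than $2N$. So $(F_k)$ solves the linear recurrence with characteristic polynomial $\prod_i(X-\kappa_i)^{2N}$. This recurrence has order at most $N'=2N^3$, and does not depend on $K$ or $\sv$.

By Szemer\'edi's theorem \cite{Sz}, there is $L\ge N'$ such that every subset of $\{0,\dots,L-1\}$ with more than $\varepsilon L$ elements contains an arithmetic progression of length $N'$. Let $E$ consist of the finite set above and of the points where $\kappa_i^q=\kappa_j^q$ for some $i\ne j$ and $1\le q\le L$. It is finite because the pair is reduced.

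Let $\lambda\notin E$, and suppose that a solution vanishes on a progression of length $N'$ and difference $q\le L$. Along the infinite progression it solves a recurrence of order at most $N'$, so it vanishes there. The $\kappa_i^q$ are distinct and nonzero, so all $P_i$ vanish. A nonzero solution therefore has at most $\varepsilon L$ zeros among $L$ consecutive terms.

The pairs formed by $\lambda\in Q$ and a solution of length $L$ with maximal modulus $1$ make up a compact set. On it, the $(\lfloor\varepsilon L\rfloor+1)$-th smallest modulus is continuous and positive, hence at least some $c>0$. So in each block of $L$ consecutive terms, at most $\varepsilon L$ are smaller than $c$ times the maximum of the block. Finally, the recurrence can be run in both directions with coefficients bounded on $Q$. The maximum of each block is thus at least $e^{-CK}\max_l|F_l|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:pattern}}

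Fix $\sigma$, and call $w$ \emph{good} if $D_w$ has no zero in $U_\sigma$. For good words we continue to $U_\sigma$ the branch of $\log D_w$ given by Lemma \ref{lem:large}. Assume that
\[
\delta=\limsup_n\PP(W_n\text{ is good})>0.
\]
We must show that every $\phi_\sx$ extends to $U_\sigma$. The passage from zero-free regions to normal families is classical for partition functions, see \cite{Sokal}.

\medskip
\noindent\textbf{Step 1: prescribing a window.} Being good is invariant under rotation of the ring. For a fixed word $\mathsf t$, with cyclic frequency $\mathrm{fr}_{\mathsf t}$, we therefore have
\begin{align*}
\PP(\mathsf t\,W_{n-|\mathsf t|}\text{ is good})
&=\frac{\E\big[\mathbf 1_{W_n\text{ good}}\ \mathrm{fr}_{\mathsf t}(W_n)\big]}{p(\mathsf t)}\\
&=\PP(W_n\text{ is good})+o(1),
\end{align*}
by the law of large numbers. Let $(\sx,\sy)$ be reduced and fix $K$. Apply this to the $K$ windows $\sx^{N+k}\sy^{N+K-k}$, which have the same length, and sum over $k$. We obtain one word $\sv$ for which the set $\mathcal S$ of indices $k$ giving a good word in \eqref{Fk} has at least $\delta K/2$ elements.

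\medskip
\noindent\textbf{Step 2: $\phi_\sx-\phi_\sy$ extends to $U_\sigma$.} Take $L$ and $E$ from Lemma \ref{lem:rec} with $\varepsilon=\varepsilon_0\delta/2$, and let $K$ be a large multiple of $L$. For $k\in\mathcal S$, the function $H_k=\log|F_k|$ is harmonic on $U_\sigma$. Lemma \ref{lem:large} gives, uniformly in $K$ and $\sv$,
\begin{equation}\label{diff}
\log F_k-\log F_l=(k-l)|\sx|(\phi_\sx-\phi_\sy)+O(1)\quad\text{on }\mathcal R .
\end{equation}
Take a circle in $U_\sigma\setminus E$. Take also a domain $\Omega$, relatively compact in $U_\sigma\setminus E$, that contains this circle and a disc $V\subset\mathcal R$. By Lemma \ref{lem:rec}, the hypothesis of Lemma \ref{lem:harm} holds with $b=CK$. By \eqref{diff}, $H-H_k\le CK$ on $V$. Hence $|H_k-H_l|\le C'K$ on the circle for all $k,l\in\mathcal S$. By the maximum principle the same bound holds inside the circle, including at points of $E$.

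Choose $k=\max\mathcal S$ and $l=\min\mathcal S$, so that $k-l\ge\delta K/2-1$. The holomorphic functions
\[
\frac{\log F_k-\log F_l}{(k-l)|\sx|}
\]
have real parts locally bounded on $U_\sigma$, uniformly in $K$. By \eqref{diff} they converge to $\phi_\sx-\phi_\sy$ on $\mathcal R\cap U_\sigma$ as $K\to\infty$. By (V), this difference extends to $U_\sigma$. Since $\phi_{\sx^q}=\phi_\sx$, the conclusion holds for all pairs of words of equal length.

\medskip
\noindent\textbf{Step 3: each $\phi_\sx$ extends.} Let $\phi_1$ correspond to the one-letter word $1$. By Step 2, $\psi_\sx=\phi_\sx-\phi_1$ extends to $U_\sigma$ for every $\sx$. On $\mathcal R$, the number $(e^{\psi_\sx}e^{\phi_1})^{|\sx|}$ is an eigenvalue of $T_\sx$. Along paths that avoid a fixed finite set, $e^{\phi_1}$ continues as a nonzero eigenvalue $\nu$ of $T_1$. Hence $e^{\re\psi_\sx}|\nu|\le\max_a\|T_a\|$. So $\re\psi_\sx$ is locally bounded above, uniformly in $\sx$, off that finite set. By the maximum principle this holds on all of $U_\sigma$. By (V), the family $(\psi_\sx)$ is locally bounded.

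Now take good words $w$ with $|w|\to\infty$. The functions $\frac1{|w|}\log D_w$ have real part at most $2\log(|\lambda|+R)$, so they too are locally bounded on $U_\sigma$. By Lemma \ref{lem:large}(i), $\frac1{|w|}\log D_w-\psi_w\to\phi_1$ on $\mathcal R\cap U_\sigma$. Thus $\phi_1$ extends to $U_\sigma$, and so does every $\phi_\sx=\psi_\sx+\phi_1$. \qed

\section{Multi-phase traffic flow}\label{sec:multi}

\subsection{Proof of Theorem \ref{th:rate}}

\noindent\textbf{Upper bound.} All roots of $D_w$ lie in $|\lambda|\le R$. By Lemma \ref{lem:lyap}(ii), along a typical sequence they cannot accumulate in $U_{\sigma_*}$. Hence $\limsup\Lambda(W_n)\le\sigma_*$ almost surely. In particular $\sigma_*\ge0$.

If $\sigma_*=\max(\sa,0)$, then Theorem \ref{th:pattern} and $\Lambda\ge0$ give convergence in probability, and so also the value of the upper limit. From now on let
\[
\max(\sa,0)<\sigma<\sigma_*,
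\]
and define good words as before.

The set $\{\Gamma>0\}\cap U_\sigma$ has positive area. Otherwise the sub-mean inequality gives $\Gamma\le0$ on $U_\sigma$. Since $\sigma<\sigma_*$, the value $0$ is attained, so $\Gamma\equiv0$. This contradicts Lemma \ref{lem:lyap}(iii). At any point $\lambda$ of this set,
\begin{equation}\label{gap}
\gamma_1(\lambda)>\re\phi(\lambda).
\end{equation}
On the other hand, (V) and Lemma \ref{lem:large}(i) show that
\begin{equation}\label{good}
\frac1{|w|}\log|D_w(\lambda)|\to\re\phi(\lambda)\quad\text{along every typical sequence of good words.}
\end{equation}

\noindent\textbf{Lower bound under \eqref{ND}.} Choose $\lambda$ so that also $\gamma_1(\lambda)>\gamma_2(\lambda)$. By \eqref{sum} and Lemma \ref{lem:lyap}(iii), $\frac1n\log|D_{W_n}(\lambda)|\to\gamma_1(\lambda)$ in probability. With \eqref{gap} and \eqref{good}, this gives $\PP(W_n\text{ is good})\to0$.

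\medskip
\noindent\textbf{Lower bound in general.} Choose $\lambda$ satisfying \eqref{gap} outside the countable set of roots of all the $D_w$. Let $\mathcal A$ be the unital algebra generated by the $T_a(\lambda)$. It is spanned by the $T_\sx$ with $0\le|\sx|<N^2$. Since $J$ commutes with $\mathcal A$, the set
\[
\mathcal I=\{X\in\mathcal A:\ \tr(JXY)=0\text{ for all }Y\in\mathcal A\}
\]
is a two-sided ideal. The quotient norm on $\mathcal A/\mathcal I$ is submultiplicative, and it is equivalent to $\max_{|\sx|<N^2}|\tr(JXT_\sx)|$. Hence, for every word $w$,
\[
|D_{w^k}(\lambda)|\le C\Big(C\max_{|\sx|<N^2}|D_{w\sx}(\lambda)|\Big)^k .
\]
In the notation of Lemma \ref{lem:transfer},
\[
|D_{w^k}(\lambda)|=\prod_{z^k=1}|D_w(\lambda,z)|=\prod_i|\xi_i^k-\eta_i^k|.
\]
No factor vanishes, so no ratio $\eta_i/\xi_i$ is a root of unity. By equidistribution, there are infinitely many $k$ for which the $k$-th powers of all ratios of modulus one stay a fixed distance from $1$. Taking $k$-th roots, we get
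\[
|\nu_1(w,\lambda)|=\prod_i\max(|\xi_i|,|\eta_i|)\le C\max_{|\sx|<N^2}|D_{w\sx}(\lambda)|.
\]
For each $\sx$, the sequence $(W_n\sx)$ is almost surely typical. By \eqref{gap}, \eqref{good} and Lemma \ref{lem:lyap}(iii), with probability tending to one some $W_n\sx$ with $|\sx|<N^2$ is not good.

Let $\mathcal G_l$ be the event that $W_n$ is good for all $n\ge l$. We have shown that $\PP(\mathcal G_l\mid W_n)\le1-(\min_ap_a)^{N^2}$ with probability tending to one. By L\'evy's zero--one law, this conditional probability tends to $\mathbf 1_{\mathcal G_l}$. Hence $\PP(\mathcal G_l)=0$ for all $l$, and $\limsup\Lambda(W_n)\ge\sigma$ almost surely.

\medskip
\noindent\textbf{Condition \eqref{ND} for $r=1$, $s\le1$.} Put $\pi^\pm=\prod_j(-c_{\pm1}^{e_j})$, with $c_{-1}=0$ if $s=0$. By the factorization in the proof of Lemma \ref{lem:large}, the eigenvalues of $T_w$ are, apart from zeros,
\[
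e^{n\phi_w},\quad\pi^+,\quad\pi^-,\quad\pi^+\pi^-e^{-n\phi_w}.
\]
This persists on $U_{\sa}$ by analytic continuation. By Lemma \ref{lem:lyap}(iii), $\gamma_1=\gamma_2$ only where one of the two functions $\E\log|c_{\pm1}|-\re\phi$ vanishes. Each of them is either identically $-\infty$, or harmonic off a finite set and nonconstant. Their zero sets have zero area.

\medskip
\noindent\textbf{Condition \eqref{ND} for almost all coefficients.} Regard the rows $c^e\in\C^{d+1}$, one for each law, as free variables with $c^e_{-s}c^e_r\ne0$. Let $\chi_1,\dots,\chi_d$ be the Lyapunov exponents of the stationary product of the matrices $C^{e_j}$. By the construction of $T$, we have $\gamma_1-\gamma_2=\min_i|\chi_i|$. Let $Z$ be the Borel set where this minimum is zero.

Multiplying every $c_k^e$ by $t^k$, with $t>0$, adds $\log t$ to all the $\chi_i$. Each orbit of this action meets $Z$ in at most $d$ points, so $Z$ is a null set. It is also invariant under multiplication of any row by a nonzero real number.

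Fix $\lambda\notin\R$. The map $(\alpha^e,\beta^e)\mapsto c^e$ is an affine bijection onto the real hyperplane $\{\sum_kc_k\in\lambda^2+\lambda\R\}$, which does not contain $0$. By scale invariance, $Z$ meets the product of these hyperplanes in a relatively null set. So $\gamma_1(\lambda)>\gamma_2(\lambda)$ for almost all coefficients. Fubini's theorem in $\lambda$ concludes the proof. \qed

\subsection{Proof of Theorem \ref{th:crit}}

Part (2) is Theorem \ref{th:pattern} with $\sigma=0$. In part (3), suppose that $\Gamma\le0$ on $U_0$. The sub-mean inequality on small circles and upper semicontinuity then give $\Gamma(i\omega)\le\frac12\Gamma(i\omega)$, which is false. So $\sigma_*>0$, and Theorem \ref{th:rate} applies.

We turn to (1). Since $\Gamma\le-1$ on $\mathcal R$, the hypothesis and the maximum principle give $\Gamma<0$ on $\{\re\lambda\ge0\}\setminus\{0\}$. Suppose that a typical sequence consists of rings that are not stable. By Lemma \ref{lem:lyap}(ii), their roots with $\re\lambda\ge0$ tend to $0$. It remains to study a fixed neighborhood of $0$.

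Let $\|x\|_g=\sup_je^{-gj}|x_j|$. By \eqref{dom}, there are $g_0,c'>0$, independent of $w$, such that $\|Ax\|_g\ge c'\|x\|_g$ for $|g|\le g_0$. Also $\|(S-1)x\|_g\ge|e^g-1|\,\|x\|_g$. By \eqref{L}, there is $\rho\in(0,1)$, independent of $w$, such that $D_w(\lambda,z)\ne0$ for $|\lambda|<\rho$ and $|z|=e^{\pm ng_0}$.

At $\lambda=0$ we have $D_w(0,z)=(1-z)\det A(z)$, where $A(z)$ is the restriction of $A$ to sequences with $x_{j+n}=zx_j$. Its only root between the two circles is the simple root $z=1$. By the argument principle, for $|\lambda|<\rho$ there is exactly one root between them, and it is holomorphic in $\lambda$. Write it as $e^{n\theta_w(\lambda)}$ with $\theta_w(0)=0$. Then $|\re\theta_w|<g_0$, and $\theta_w$ is real on the real axis. After extracting a subsequence, $\theta_w\to\theta$ locally uniformly.

By \eqref{root} and Lemma \ref{lem:lyap}(ii),
\[
|\re\theta(\lambda)|\ge-\Gamma(\lambda)>0\qquad\text{for }0<|\lambda|<\rho,\ \re\lambda\ge0 .
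\]
So $\re\theta$ has constant sign on this set. We treat the positive case, the other being symmetric. From $\re\theta(i\omega)\ge c\omega^2$ we get $\theta''(0)<0$. Since $\theta(t)>0$ for small $t>0$, it follows that $\theta'(0)>0$.

There is therefore a fixed disc around $0$ on which $\re\theta_w'>0$ and $\re\theta_w''<0$ for all long $w$. In this disc, $\omega\mapsto\re\theta_w(i\omega)$ is even, strictly convex and zero at $0$, and $\re\theta_w$ increases along horizontal lines. Hence $\re\theta_w(\lambda)>0$, and so $D_w(\lambda,1)\ne0$, whenever $\re\lambda\ge0$ and $\lambda\ne0$. Finally $0$ is a simple root of $D_w$, because $\theta_w'(0)\ne0$. These rings are thus stable, which is a contradiction.

Suppose that the last assertion of (1) fails for rates $p^{(l)}\to p$. For each $l$, choose a ring of length at least $l$ that is not stable, and in which every word $\sx$ with $|\sx|\le l$ has frequency within $1/l$ of $p^{(l)}(\sx)$. This sequence is typical for $p$, which is again a contradiction. \qed

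\section{Two-phase traffic flow}\label{sec:two}

\begin{proof}[Proof of Corollary \ref{cor}]
For $p=(1,0)$, the nonzero eigenvalues of $T_{W_n}$ are among $c_0^n$ and $(-c_1)^n$, where the coefficients are those of population 1. Thus $\Gamma=\log|c_1/c_0|$. Since $|c_0(i\omega)|^2-|c_1(i\omega)|^2=\Delta\omega^2+\omega^4$, Theorem \ref{th:crit}(1) applies when $\sa<0$. The other case is Theorem \ref{th:crit}(2).
\end{proof}

In the examples below we give the linearized laws. Any nonlinear laws with these linearizations will do.

\subsection{Proof of Theorem \ref{th:ex}(1)}

Consider
\[
\dot u_j=y_j-2u_j+b\,(u_{j+1}-u_{j-1}),
\]
with $b=0$ for population 1 and $b=20$ for population 2. Population 1 is ordinary, with $\Delta=2$.

On a homogeneous ring, the mode $e^{ij\vartheta}$ satisfies
\[
\lambda^2+(2-2ib\sin\vartheta)\lambda+1-e^{i\vartheta}=0.
\]
For $e^{i\vartheta}=1$ the roots are $0$ and $-2$. Otherwise, a root $i\omega$ would require $2\omega=\sin\vartheta$ and $(b-\frac14)\sin^2\vartheta+1-\cos\vartheta=0$. This is impossible for $b\ge0$. At $b=0$ the equation reads $(\lambda+1)^2=e^{i\vartheta}$, and its roots have negative real part. By continuity in $b$, both populations are stable on every ring.

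For any model with $r=s=1$, the pattern $12$ has
\[
D_{12}(\lambda,z)=P-c_1^1c_1^2\,z-c_{-1}^1c_{-1}^2\,z^{-1},\qquad P=c_0^1c_0^2-c_1^1c_{-1}^2-c_{-1}^1c_1^2,
\]
where superscripts denote populations. By the factorization in Lemma \ref{lem:large}, $\nu=e^{2\phi_{12}}$ satisfies
\begin{equation}\label{quad}
\nu+\Pi/\nu=P,\qquad\Pi=c_1^1c_1^2c_{-1}^1c_{-1}^2 .
\end{equation}
Here $\Pi=0$, so $\nu=P=\lambda^4+4\lambda^3+6\lambda^2+24\lambda+1$. This polynomial has no imaginary root, and its third Hurwitz determinant is $4\cdot6\cdot24-24^2-4^2<0$. It therefore has a root in $U_0$. Hence $\sa>0$, and Theorem \ref{th:crit}(2) applies. \qed

\begin{rmk}[Couplings with the usual signs]
The same phenomenon occurs when all couplings are attractive springs and dampers. Let $k=\varepsilon^4$, with $\varepsilon>0$ small, and take the laws
\[
\dot u_j=k(1+k)y_j-ky_{j-1}-ku_j,\qquad\dot u_j=y_j-2u_j+(u_{j+1}-u_j)+(u_{j-1}-u_j).
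\]
Their Fourier modes solve equations $\lambda^2+b\lambda+c=0$ with $b>0$, and $b^2\re c>(\operatorname{Im}c)^2$ when $e^{i\vartheta}\ne1$. So both populations are stable on every ring. For $\lambda=\varepsilon^2(i+\varepsilon\xi)$ one finds $P/k=2i\varepsilon\xi+O(\varepsilon^2)$ and $\Pi/k^2=i\varepsilon^2+O(\varepsilon^3)$. By Rouch\'e's theorem, $P^2-4\Pi$ has a simple zero with $\xi$ close to $e^{-i\pi/4}$, hence in $U_0$. By \eqref{quad}, $(2\nu-P)^2=P^2-4\Pi$. So $\nu$ cannot be holomorphic at this zero, and $\sa>0$.
\end{rmk}

\subsection{Proof of Theorem \ref{th:ex}(2) and (3)}

Let $\varsigma=\pm1$ and let $\varepsilon>0$ be small. Population $a$ follows
\[
I_a\dot u_j=y_j-t_au_j+g_a(u_{j+2}-u_j),
\]
where
\[
(t_1,g_1)=(1,0),\qquad(t_2,g_2)=(1+\varsigma\varepsilon,\varepsilon),\qquad I_a=\tfrac12t_a^2+2g_at_a-\tfrac3{16}\varsigma\varepsilon^2 .
\]
Condition \eqref{dom} holds, and $\sa<0$ by Remark \ref{rmk}. The number $R$ can be chosen independently of $\varepsilon$. Write $t_j,g_j,I_j$ for the parameters of car $j$. In terms of $q_j=x_{j+1}/x_j$, the equation $\mathcal Lx=0$ reads
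\[
q_j=1+t_j\lambda+I_j\lambda^2-g_j\lambda(q_jq_{j+1}-1).
\]
For $|\lambda|<2R$, the contraction principle gives a periodic holomorphic solution $q_j=1+\lambda+\lambda^2/2+O(\varepsilon)$, uniformly in $w$. Set $\theta_w=\frac1n\sum_j\log q_j$ for $\re\lambda>-1/2$. Expanding at $0$ gives
\[
\log q_j=t_j\lambda-\big(\tfrac12t_j^2+g_j(t_j+t_{j+1})-I_j\big)\lambda^2+O(\lambda^3).
\]

The eigenvalues of $T_w$ are $e^{n\phi_w}$ times $1,\zeta_1,\zeta_2,\zeta_1\zeta_2$. Here $\zeta_1=e^{-n\theta_w}$, and $|\zeta_1\zeta_2|=\prod_j|c^{e_j}_2/c^{e_j}_0|\le(C\varepsilon)^n$. For small $\varepsilon$, the two largest correspond to $1$ and $\zeta_1$. The family $(\theta_w)$ is bounded and vanishes at $0$. So Lemma \ref{lem:lyap}(iii) shows that $\theta_{W_n}$ converges in probability to a holomorphic function $\theta$, and that
\[
\Gamma=-\re\theta,\qquad\gamma_1-\gamma_2=|\re\theta|.
\]
As $\theta$ is nonconstant and $\gamma_1>\gamma_2$ on $\mathcal R$, condition \eqref{ND} holds.

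By independence, the coefficient of $-\lambda^2$ in $\theta$ is
\[
\mathcal D(\tau)=\E\big[\tfrac12t^2+gt-I\big]+\E g\ \E t=\tfrac3{16}\varsigma\varepsilon^2-\operatorname{Cov}(g,t)=\varsigma\varepsilon^2\big(\tau-\tfrac14\big)\big(\tau-\tfrac34\big).
\]
Since $\theta=\log(1+\lambda+\lambda^2/2)+O(\varepsilon)$ and $\re\theta(i\omega)$ is even, Cauchy's estimates give
\[
-\Gamma(i\omega)=\mathcal D(\tau)\,\omega^2+\tfrac12\log\big(1+\omega^4/4\big)+O(\varepsilon\omega^4),\qquad|\omega|\le R,
\]
uniformly in $\tau$. Fix $\varepsilon$ so small that the last two terms have a nonnegative sum. If $\mathcal D(\tau)>0$, Theorem \ref{th:crit}(1) applies. If $\mathcal D(\tau)<0$, then $\Gamma(i\omega)>0$ for small $\omega\ne0$, and Theorem \ref{th:crit}(3) applies, with $m=1$ when $\tau\in\{0,1\}$. The choice $\varsigma=1$ proves (2), and $\varsigma=-1$ proves (3). \qed

\end{document}
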